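\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont,parskip}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newcommand{\bu}{\mathbf u}\newcommand{\bv}{\mathbf v}\newcommand{\bw}{\mathbf w}
\newcommand{\bk}{\mathbf k}\newcommand{\bff}{\mathbf f}\newcommand{\bg}{\mathbf g}
\newcommand{\bU}{\mathbf U}\newcommand{\bX}{\mathbf X}\newcommand{\bI}{\mathbf I}
\newcommand{\bQ}{\mathbf Q}\newcommand{\G}{\mathbb G}\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}\newcommand{\M}{\mathcal M}\newcommand{\N}{\mathcal N}
\newcommand{\ind}{\mathds 1}
\DeclareMathOperator{\cov}{cov}\DeclareMathOperator{\Var}{Var}

\title{From scalar to functional limit theorems for the multivariate madogram with missing and dependent data}
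\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Records of maxima are often incomplete, and neither the maxima nor the gaps need be independent over time. The hybrid estimator of the multivariate madogram is known to satisfy a functional central limit theorem for independent data missing completely at random, and more generally when the underlying empirical processes converge uniformly. We show that no uniform hypothesis is needed. If the sample means of each fixed H\"older function of some order $\gamma<1/2$, with logarithmic growth, have a limit distribution, then the madogram process converges weakly on the whole simplex. No stationarity, mixing or moment inequality is assumed, and the rate and the limit are arbitrary. The threshold $1/2$ is sharp and the growth cannot be removed. The theorem covers models in which the empirical copula process diverges. For max-stable time series it gives a Gaussian limit as soon as the extremal correlations are summable.

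\smallskip\noindent MSC2020 subject classifications: 60F17, 62D10, 62G20, 62G32, 62M10.
\end{abstract}

\section{Introduction}

Environmental risk is usually assessed from maxima recorded at several stations. Stations open and close at different dates, failures last for several periods, and the maxima themselves may be persistent. Inference on extremal dependence should therefore allow for missing values and serial dependence together. This paper studies how little must be known about such data to obtain a functional limit theorem.

Let $\bX=(X_1,\dots,X_d)$, $d\ge2$, have distribution function $F$, margins $F_1,\dots,F_d$ and an extreme value copula
\[
C(\bu)=\exp\{-\ell(-\ln u_1,\dots,-\ln u_d)\}.
\]
Here $\ell$ is the stable tail dependence function. Its restriction $A$ to the unit simplex $\Delta^{d-1}$ is the Pickands dependence function. Extending Naveau et al.\ (2009), Marcon et al.\ (2017) define the $\bw$-madogram
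\[
\nu(\bw)=\E\Big[\bigvee_{j=1}^dF_j(X_j)^{1/w_j}-\frac1d\sum_{j=1}^dF_j(X_j)^{1/w_j}\Big],\qquad \bw\in\Delta^{d-1},
\]
with $u^{1/0}=0$ for $0\le u<1$. It determines $A$ through
\begin{equation}\label{pick}
A(\bw)=\frac{\nu(\bw)+c(\bw)}{1-\nu(\bw)-c(\bw)},\qquad c(\bw)=\frac1d\sum_{j=1}^d\frac{w_j}{1+w_j}.
\end{equation}
Boulin et al.\ (2022) introduced hybrid estimators of $\nu$ for incomplete data. Their Theorem 1 is a functional central limit theorem for independent and identically distributed (i.i.d.) rows with entries missing completely at random (\textbf{MCAR}).

Their proof goes through the hybrid copula process of Segers (2015). It therefore extends to any sampling scheme in which the joint and marginal empirical processes converge in supremum norm to continuous limits. That convergence is assumed, or follows from the assumptions, in the general results on copula functionals known to us: B\"ucher and Volgushev (2013), B\"ucher et al.\ (2014), Berghaus et al.\ (2017) and Radulovi\'c et al.\ (2017). It holds for strong mixing coefficients of order $h^{-a}$, $a>1$ (Rio, 2000; B\"ucher, 2015). Closest in spirit to our work are Dehling et al.\ (2009) and Durieu and Tusche (2014). They derive it from a central limit theorem for regular test functions together with a moment inequality, of order at least four, that is uniform over these functions. In another direction, Kaji (2019) and Beare and Kaji (2026) treat quantile and P-P processes in integral norms.

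\paragraph{Main results}
Theorem \ref{main} shows that, for the madogram, scalar information is enough. If the normalised sample means of each fixed test function are bounded in probability, then the madogram process is tight and uniformly asymptotically linear. If they converge in distribution, so does the process. The theorem of Boulin et al.\ (2022) is the case in which the scalar input is the Lindeberg--L\'evy theorem (Corollary \ref{stationary}). Proposition \ref{sharp} shows that our range of H\"older and growth exponents is exact for the first statement. It also gives a model in which our theorem applies although the empirical process and the empirical copula process both diverge, so the result cannot be reached through the convergence of either. Proposition \ref{maxstable} treats max-stable time series with summable extremal correlations and general patterns of gaps.

Several tools are borrowed. Passing from scalar to functional tightness through a Hilbertian norm is the principle behind the Minlos--Sazonov theorems and Mitoma (1983). Combining Baire's theorem with random signs is standard in the theory of Nikishin factorisation. Rio (2000, Chapter 7) uses random signs on dyadic intervals to bound an empirical process. What we add is an approximation of the $d$-variate empirical process whose error is a sum of univariate functions (Lemma \ref{approx}), and a bound for such functions evaluated at empirical quantiles (Lemma \ref{quantile}).

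\paragraph{Notations}
We write $Q(f)=\int f\,dQ$, $x^{\bw}=(x^{w_1},\dots,x^{w_d})$ and $\mathbf 1=(1,\dots,1)$. The $\mathbf e_j$ are the canonical basis vectors, $|\cdot|$ is the maximum norm, and inequalities between vectors are componentwise. The spaces $\mathcal C(\cdot)$ and $\ell^\infty(\cdot)$ of continuous and bounded functions carry the supremum norm, and $\rightsquigarrow$ denotes weak convergence. The letter $c$ denotes positive constants that do not depend on $n$ and may change from line to line.

Section \ref{theory} states the main theorem, Section \ref{models} establishes its sharpness, and Section \ref{appli} applies it to max-stable series. Section \ref{concl} concludes. Proofs are in Appendix \ref{proofs}.

\section{Non parametric estimation of the madogram with missing and dependent data}\label{theory}

For each $n$, let $\bX_1,\dots,\bX_n$ each have distribution function $F$. Let $I_{i,j}\in\{0,1\}$ equal $1$ when $X_{i,j}$ is observed. The joint law of $(\bX_i,\bI_i)_{i\le n}$ is otherwise arbitrary and may depend on $n$. The index $j=0$ refers to complete rows:
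\[
I_{i,0}=\prod_{j=1}^dI_{i,j},\qquad n_j=\sum_{i=1}^nI_{i,j}\quad(0\le j\le d).
\]
The scaled ranks are $\widetilde U_{i,j}=(n_j+1)^{-1}\sum_{k=1}^nI_{k,j}\ind_{\{X_{k,j}\le X_{i,j}\}}$. Ties are allowed.

\begin{definition}
Let $\lambda_1,\dots,\lambda_d$ be continuous on $\Delta^{d-1}$ and put $b_j=\{1+(d-1)\lambda_j\}/d$. The hybrid estimator is
\[
\hat\nu_n(\bw)=\frac1{n_0}\sum_{i=1}^nI_{i,0}\Big[\bigvee_{j=1}^d\widetilde U_{i,j}^{1/w_j}-\sum_{j=1}^db_j(\bw)\widetilde U_{i,j}^{1/w_j}\Big]+\frac{d-1}d\sum_{j=1}^d\frac{\lambda_j(\bw)w_j}{1+w_j}.
\]
\end{definition}

The choices $\lambda_j\equiv0$ and $\lambda_j(\mathbf e_k)=\delta_{jk}$ give the estimators $\hat\nu_n^{\mathcal H}$ and $\hat\nu_n^{\mathcal H*}$ of Boulin et al.\ (2022). We keep their smoothness condition.

\begin{assumption}\label{A}
The margins $F_j$ are continuous. Each partial derivative $\dot\ell_j$ exists and is continuous on $\{\mathbf x\in[0,\infty)^d:x_j>0\}$.
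\end{assumption}

Then $\dot C_j=\partial C/\partial u_j$ is continuous on $\{\bu\in[0,1]^d:0<u_j<1\}$, with values in $[0,1]$ (Segers, 2012, Example 5.3). We set $\dot C_j=0$ elsewhere.

Put $U_{i,j}=F_j(X_{i,j})$ and $U_{i,0}=\bU_i=(U_{i,1},\dots,U_{i,d})$. Let $P_j$ be the law of $U_{i,j}$. Given $r_n\to\infty$, define, for tuples of functions $\bff=(f_0,\dots,f_d)$,
\[
P_{n,j}=\frac1{n_j}\sum_{i=1}^nI_{i,j}\delta_{U_{i,j}},\qquad \G_{n,j}=r_n(P_{n,j}-P_j),\qquad \G_n(\bff)=\sum_{j=0}^d\G_{n,j}(f_j).
\]
On $\{n_0=0\}$ we set $\G_{n,j}=0$ and $\hat\nu_n=0$. The regularity of test functions is measured on the exponential scale $y(u)=-\ln(1-u)$.

\begin{definition}
Let $0<\gamma\le1$, $\kappa\ge0$ and $\rho(\bu)=1+\max_jy(u_j)$. The Banach space $H_q^{\gamma,\kappa}$ consists of the functions $f=\rho^\kappa\tilde f$ on $(0,1)^q$ for which
\[
\|f\|=\sup_{\bu}|\tilde f(\bu)|+\sup_{\bu\ne\bv}\frac{|\tilde f(\bu)-\tilde f(\bv)|}{\max_j|y(u_j)-y(v_j)|^\gamma}<\infty .
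\]
We put $\mathbf H^{\gamma,\kappa}=H_d^{\gamma,\kappa}\times(H_1^{\gamma,\kappa})^d$.
\end{definition}

These spaces contain the Lipschitz functions on the unit cube. Their elements have moments of all orders under every copula.

\begin{assumption}\label{B}
We have $r_n/n_0\to0$ in probability. There are $\gamma\in(0,1/2)$ and $\kappa>0$ such that $\G_n(\bff)=O_\PP(1)$ for each fixed $\bff\in\mathbf H^{\gamma,\kappa}$.
\end{assumption}

No uniformity in $\bff$ is required. The condition on $\G_n(\bff)$ can be checked by a variance bound, which involves only pairs of rows.

The linear term of the estimator is described by the tuple $\bg_{\bw}$ of Lipschitz functions
\begin{align*}
g_{\bw,0}(\bu)&=\bigvee_{j=1}^du_j^{1/w_j}-\sum_{j=1}^db_j(\bw)u_j^{1/w_j},\\
g_{\bw,j}(u)&=b_j(\bw)u^{1/w_j}-\frac{\dot\ell_j(\bw)}{1+A(\bw)-w_j}\,u^{(1+A(\bw)-w_j)/w_j},\qquad 1\le j\le d,
\end{align*}
with $g_{\bw,j}=0$ if $w_j=0$.

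\begin{theorem}\label{main}
Let Assumptions \ref{A} and \ref{B} hold.
\begin{enumerate}
\item[(i)] The sequence $r_n(\hat\nu_n-\nu)$ is tight in $\mathcal C(\Delta^{d-1})$, and
\begin{equation}\label{lin}
\sup_{\bw\in\Delta^{d-1}}\big|r_n\{\hat\nu_n(\bw)-\nu(\bw)\}-\G_n(\bg_{\bw})\big|\longrightarrow0\quad\text{in probability}.
\end{equation}
\item[(ii)] Suppose also that $\G_n(\bff)$ converges in distribution for each tuple $\bff$ of Lipschitz functions. Then
\[
r_n(\hat\nu_n-\nu)\rightsquigarrow\mathbb V\quad\text{in }\ell^\infty(\Delta^{d-1}).
\]
The process $\mathbb V$ has continuous paths, and each finite sum $\sum_la_l\mathbb V(\bw_l)$ has the limit law of $\G_n(\sum_la_l\bg_{\bw_l})$. In particular, $\mathbb V$ is centred Gaussian if the scalar limits are.
\end{enumerate}
\end{theorem}

For stationary data the hypothesis reduces to an ordinary central limit theorem.

\begin{corollary}\label{stationary}
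Let Assumption \ref{A} hold. Let $(\bX_i,\bI_i)_{i\ge1}$ be stationary and ergodic, with $\bX_1$ independent of $\bI_1$. Put $p_j=\PP(I_{1,j}=1)$, assume $p_0>0$, and define
\[
\zeta_i(\bff)=\sum_{j=0}^dp_j^{-1}I_{i,j}\{f_j(U_{i,j})-P_j(f_j)\}.
\]
Suppose that, for some $\gamma<1/2$ and $\kappa>0$, $n^{-1/2}\sum_{i\le n}\zeta_i(\bff)$ has a centred normal limit for each $\bff\in\mathbf H^{\gamma,\kappa}$. Then $\sqrt n(\hat\nu_n-\nu)$ converges weakly in $\ell^\infty(\Delta^{d-1})$ to a continuous centred Gaussian process.
\end{corollary}

\begin{remark}
For i.i.d.\ rows the hypothesis always holds, and the limit covariance is $\cov(\zeta_1(\bg_{\bw}),\zeta_1(\bg_{\bw'}))$. This is Theorem 1 of Boulin et al.\ (2022). Any other scalar central limit theorem can be used without strengthening its conditions. For example, $(\bX_i,\bI_i)$ may be any measurable function of the $i$th term of a stationary Gaussian vector sequence with absolutely summable auto- and cross-covariances. Indeed, every square integrable function of such a term satisfies the central limit theorem (Arcones, 1994, Theorem 4).
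\end{remark}

Let $\hat A_n$ be obtained by substituting $\hat\nu_n$ for $\nu$ in \eqref{pick}.

\begin{corollary}\label{pickands}
Under the conditions of Theorem \ref{main}(ii), $r_n(\hat A_n-A)\rightsquigarrow(1+A)^2\mathbb V$ in $\ell^\infty(\Delta^{d-1})$.
\end{corollary}

\section{Sharpness results}\label{models}

\subsection{Presentation of the models}

In this section $d=2$, $C(\bu)=u_1u_2$, $\lambda_j\equiv0$, $r_n=\sqrt n$, and no entry is missing. Given a random parameter $\Theta$, the vectors $\bU_1,\dots,\bU_n$ are i.i.d.\ with density $1+e_\Theta$. The parameter includes an independent uniform sign $\sigma$. Hence $\E e_\Theta=0$ and each $\bU_i$ has distribution function $C$. Put $\vartheta(u)=2u-1$. In each model, $\int e_\Theta=0$ and $|e_\Theta|\le1$ for large $n$.

\begin{itemize}
\item[\textbf{M1}] Let $a\not\equiv0$ be smooth with compact support in $(0,1)$ and $0\le a\le1/4$. Let $m=m_n\to\infty$ and let $K$ be uniform on $\{m+1,\dots,2m\}$. Put
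\[
\psi(u)=\frac{a(u)\sin(2\pi Ku)}{2\pi K},\qquad e_\Theta(\bu)=\sigma\{\psi'(u_1)+2\pi K\psi(u_1)\vartheta(u_2)\}.
\]
\item[\textbf{M2}] Let $m=\lfloor(\log_2n)/12\rfloor$, let $V$ be uniform on $\{m+1,\dots,2m\}$, and let $E_i=(1-2^{1-i},1-2^{-i}]$, with length $|E_i|$. Put
\[
e_\Theta(\bu)=\frac{\sigma\,\vartheta(u_2)}{\sqrt{n\ln m}}\sum_{1\le i\le3m,\ i\ne V}\frac{\ind_{E_i}(u_1)}{|E_i|\,(i-V)}.
\]
\item[\textbf{M3}] As in \textbf{M2}, but with $m=\lfloor n^{1/4}\rfloor$ and $E_i=((i-1)/(6m),i/(6m)]$.
\end{itemize}
The kernel $1/(i-V)$ is taken from the classical Menshov counterexample for orthogonal series.

\subsection{Behaviour of the estimator}

With complete data, $\G_n(\bff)=\G_{n,0}(f)$ for $f(\bu)=f_0(\bu)+f_1(u_1)+f_2(u_2)$, and $f\in H_2^{\gamma,\kappa}$ when $\bff\in\mathbf H^{\gamma,\kappa}$. We say that \emph{the scalar theorem holds at $f$} if $\G_{n,0}(f)$ has the same normal limit as for i.i.d.\ sampling from $C$.

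\begin{proposition}\label{sharp}
Let $\bw_0=(1/2,1/2)$. All divergences below are in probability.
\begin{enumerate}
\item[(a)] In \textbf{M1} with $m=\lfloor\sqrt n/\ln n\rfloor$, the scalar theorem holds on $H_2^{\gamma,\kappa}$ for all $\gamma>1/2$ and $\kappa\ge0$, but $\sqrt n|\hat\nu_n(\bw_0)-\nu(\bw_0)|\to\infty$.
\item[(b)] In \textbf{M1} with $m=\lfloor\varepsilon\sqrt n\rfloor$ and $\varepsilon>0$ small enough, $\G_{n,0}(f)=O_\PP(1)$ for all $f\in H_2^{1/2,\kappa}$ and $\kappa\ge0$, but \eqref{lin} fails.
\item[(c)] In \textbf{M2}, the scalar theorem holds at every bounded measurable function, but $\sqrt n\|\hat\nu_n-\nu\|_\infty\to\infty$.
\item[(d)] In \textbf{M3}, the scalar theorem holds on every $H_2^{\gamma,\kappa}$, so $\sqrt n(\hat\nu_n-\nu)$ has the same weak limit as for i.i.d.\ data. However, the supremum norms of the empirical process and of the empirical copula process tend to infinity.
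\end{enumerate}
\end{proposition}

Thus Theorem \ref{main}(i) is valid for a pair $(\gamma,\kappa)$ if and only if $\gamma<1/2$ and $\kappa>0$.

\section{Extremal dependence of max-stable time series via hybrid madogram}\label{appli}

Space-time models for maxima are commonly max-stable in time as well as in space.

\begin{assumption}\label{C}
The series $(\bX_i)_{i\in\mathbb Z}$ is stationary and all its finite-dimensional copulas are extreme value copulas. For each $n$, $(\bI_1,\dots,\bI_n)$ is independent of the series.
\end{assumption}

The extremal correlation $\chi_j(h)\in[0,1]$ of station $j$ at lag $h$ is defined by $\PP(U_{1,j}\le u,\,U_{1+h,j}\le u)=u^{2-\chi_j(h)}$. Put $\chi(h)=\sum_{j=1}^d\chi_j(h)$ and $s_n=\sum_{|h|<n}\chi(h)$.

\begin{proposition}\label{maxstable}
Let Assumptions \ref{A} and \ref{C} hold.
\begin{enumerate}
\item[(i)] If $n/n_0=O_\PP(1)$ and $s_n=o(n)$, then Theorem \ref{main}(i) applies with $r_n=\sqrt{n/s_n}$. In particular, $\|\hat\nu_n-\nu\|_\infty=O_\PP(\sqrt{s_n/n})$.
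\item[(ii)] Suppose that $\sum_h\chi(h)<\infty$ and that there are constants $p_{jk}(h)$ such that
\[
\frac1n\sum_{i:\ 1\le i,\,i+h\le n}I_{i,j}I_{i+h,k}\longrightarrow p_{jk}(h)\quad\text{in probability},\qquad 0\le j,k\le d,\ h\in\mathbb Z.
\]
Put $p_j=p_{jj}(0)$ and assume $p_0>0$. Then $\sqrt n(\hat\nu_n-\nu)$ converges weakly in $\ell^\infty(\Delta^{d-1})$ to a continuous centred Gaussian process with covariance $\Gamma(\bg_{\bw},\bg_{\bw'})$, where
\[
\Gamma(\bff,\bff')=\sum_{h\in\mathbb Z}\sum_{j,k=0}^d\frac{p_{jk}(h)}{p_jp_k}\cov\big(f_j(U_{1,j}),f'_k(U_{1+h,k})\big).
\]
\end{enumerate}
\end{proposition}

The condition on the indicators allows all stationary ergodic gaps with $p_0>0$, however slowly they mix. It also allows deterministic record periods $\{i:i/n\in T_j\}$, where the intervals $T_j\subset[0,1]$ have an intersection $T_0$ of positive length. In that case $p_{jk}(h)$ is the length of $T_j\cap T_k$.

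\begin{remark}
Suppose that the auto- and cross-extremal correlations are $O(h^{-a})$. The bound of Dombry and Eyi-Minko (2012) gives mixing coefficients $O(h^{2-a})$, so the mixing results quoted in the introduction apply when $a>3$. Proposition \ref{maxstable} needs only $a>1$.

Summability of $\chi$ is the boundary of short memory for max-stable series (Makogin et al., 2021). Oesting and Rapp (2023) prove under this condition, using association, that a threshold estimator of a single tail dependence coefficient is asymptotically normal. Without it, even the sample means of the $U_{i,j}$ cannot all have variance $O(1/n)$. Indeed, by convexity of its Pickands function, the copula of $(U_{1,j},U_{1+h,j})$ is at least $uv\{1+\chi_j(h)\min(-\ln u,-\ln v)\}$. Hence $\cov(U_{1,j},U_{1+h,j})\ge c\chi_j(h)$.
\end{remark}

\section{Conclusions}\label{concl}

The functional limit theory of the hybrid madogram reduces to the behaviour of sample means, one test function at a time. This removes independence, stationarity and the \textbf{MCAR} mechanism as separate hypotheses. They matter only through Assumption \ref{B}, which still excludes gaps that bias the sample means by more than $1/r_n$.

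We have not weakened Assumption \ref{A}. We also do not claim that Assumption \ref{B} follows from uniform convergence of the empirical processes. One boundary case remains open. Proposition \ref{sharp}(b) shows that boundedness in probability on $\mathbf H^{1/2,\kappa}$ is insufficient, but we do not know whether convergence in distribution on that space suffices.

\appendix
\section{Proofs}\label{proofs}
\subsection{Proofs of main results}

For measurable $g$ on $(0,1)$, put
\[
\M(g)=\sup_{0<t\le1}\frac1t\int_{1-t}^1|g(u)|\,du,\qquad \N(g)=\M(g^2)^{1/2}.
\]
Both are countably subadditive, and $\M\le\N$. If $x$ is uniform on $(0,1)$ and $0<w\le1$, then $x^w$ has a nondecreasing density. Its law is therefore a mixture of uniform laws on intervals $[1-t,1]$, and
\begin{equation}\label{mix}
\int_0^1|g(x^w)|\,dx\le\M(g).
\end{equation}
This also holds for $w=0$ if $g(1)=0$. We need three lemmas, proved in Section \ref{aux}.

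\begin{lemma}\label{signs}
Let $G_n$ be random continuous linear forms on a Banach space $H$, with $G_n(f)=O_\PP(1)$ for each $f\in H$. Let $(\varphi_i)$ be a countable family whose finite signed sums $\sum_{i\in S}\pm\varphi_i$ form a bounded subset of $H$. Then $\sum_iG_n(\varphi_i)^2=O_\PP(1)$.
\end{lemma}

\begin{lemma}\label{approx}
Let $q\ge1$, $0<\gamma<1/2$ and $\kappa>0$. There are finite constants $c_m\downarrow0$, $m\ge0$, and a countable family $(\varphi_i)$ of bounded functions, whose finite signed sums are bounded in $H_q^{\gamma,\kappa}$, with the following property.

Let $G$ be a finite signed measure on $(0,1)^q$ with total mass zero and $W(G):=\{\sum_iG(\varphi_i)^2\}^{1/2}<\infty$. Put $a(\bu)=G(\{\bv:\bv<\bu\})$. For each $m\ge0$ there are $a^{(m)}\in\mathcal C([0,1]^q)$ and a measurable $R_m:\mathbb R\to[0,\infty]$, vanishing outside $(0,1)$, such that
\begin{equation}\label{env}
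|a(\bu)-a^{(m)}(\bu)|\le\sum_{j=1}^qR_m(u_j)\quad(\bu\in[0,1]^q),\qquad \N(R_m)\le c_mW(G).
\end{equation}
Moreover $a^{(0)}=0$. For fixed $m$ and $B$, the functions $a^{(m)}$ with $W(G)\le B$ lie in a compact subset of $\mathcal C([0,1]^q)$.
\end{lemma}

Let $H$ be the distribution function of a probability measure on $(0,1)$, and let $0<\theta<1$. Define
\begin{equation}\label{Q}
Q(v)=\inf\{u\in[0,1]:\theta H(u)\ge v\},\qquad\inf\emptyset=1.
\end{equation}
For $u\in(0,1)$ and $v\in[0,1]$,
\begin{equation}\label{inv}
\theta H(u)<v\iff u<Q(v),\qquad H(Q(v)-)-(1-\theta)\le v\le H(Q(v)).
\end{equation}

\begin{lemma}\label{quantile}
Let $r>0$ satisfy $r(1-\theta)\le1$. Put $\beta(u)=r\{H(u-)-u\}$ on $(0,1)$ and $\beta=0$ elsewhere, and assume $\N(\beta)\le b$. Let $R\ge0$ be measurable and vanish outside $(0,1)$. For $\varepsilon>0$, put $\delta=\varepsilon/r$ and $\bar R(u)=\delta^{-1}\int_{-\delta}^\delta R(u+s)\,ds$. Then
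\[
\M(\bar R\circ Q)\le K(b,\varepsilon)\,\N(R),
\]
where the finite constant $K(b,\varepsilon)$ depends only on $b$ and $\varepsilon$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Step 1: reduction to a deterministic statement.} For $1\le j\le d$, let $H_{n,j}$ be the distribution function of $P_{n,j}$ and let $\theta_{n,j}=n_j/(n_j+1)$. Almost surely no $X_{i,j}$ lies in an interval on which $F_j$ is constant, so $\widetilde U_{i,j}=\theta_{n,j}H_{n,j}(U_{i,j})$. For $\bw$ in the whole cube $[0,1]^d$, put
\[
\Phi_n(\bw)=\int\bigvee_j\{\theta_{n,j}H_{n,j}(u_j)\}^{1/w_j}\,dP_{n,0}(\bu),\qquad \Phi(\bw)=\int\bigvee_ju_j^{1/w_j}\,dP_0(\bu).
\]
Both are continuous in $\bw$, since all bases are less than $1$. As $\Phi(w_j\mathbf e_j)=w_j/(1+w_j)$,
\[
\hat\nu_n(\bw)-\nu(\bw)=(\Phi_n-\Phi)(\bw)-\sum_jb_j(\bw)(\Phi_n-\Phi)(w_j\mathbf e_j).
\]
Let $\alpha_n(\bu)=\G_{n,0}(\{\bv:\bv<\bu\})$ and $\beta_{n,j}(u)=\G_{n,j}(\{v:v<u\})$, for all real arguments. Define
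\[
L_n(\bw)=-\int_0^1\Big\{\alpha_n(x^{\bw})-\sum_j\dot C_j(x^{\bw})\beta_{n,j}(x^{w_j})\Big\}\,dx.
\]
For $w_j>0$ we have $\dot C_j(x^{\bw})=\dot\ell_j(\bw)x^{\ell(\bw)-w_j}$. Fubini's theorem then gives
\[
L_n(\bw)=\G_{n,0}\Big(\bigvee_ju_j^{1/w_j}\Big)-\sum_{j:\,w_j>0}\frac{\dot\ell_j(\bw)}{1+\ell(\bw)-w_j}\,\G_{n,j}\big(u^{(1+\ell(\bw)-w_j)/w_j}\big).
\]
Since $\ell(w_j\mathbf e_j)=w_j$ and $\dot\ell_j(w_j\mathbf e_j)=1$, it follows that $\G_n(\bg_{\bw})=L_n(\bw)-\sum_jb_j(\bw)L_n(w_j\mathbf e_j)$. For (i), it thus suffices to show that $L_n$ is tight in $\mathcal C([0,1]^d)$ and that, in probability,
\begin{equation}\label{goal}
\|r_n(\Phi_n-\Phi)-L_n\|_\infty\to0.
\end{equation}

Each $\G_{n,j}$ is almost surely continuous on its test space, because $\rho^\kappa$ is integrable under $P_{n,j}$ and $P_j$. Assumption \ref{B} and Lemmas \ref{signs} and \ref{approx} give $W_n:=\max_jW(\G_{n,j})=O_\PP(1)$. Choose $\epsilon_n\to0$ with $\PP(r_n/n_0>\epsilon_n)\to0$. The events
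\[
\Omega_n=\{W_n\le B,\ r_n/n_0\le\epsilon_n\}
\]
have $\liminf_n\PP(\Omega_n)$ arbitrarily close to $1$ for large $B$. Fix $B$ and, for each $n$, an arbitrary outcome in $\Omega_n$. We show that the resulting deterministic sequence satisfies \eqref{goal}, and that $L_n$ lies in a compact set depending only on $B$. Since the outcomes are arbitrary, \eqref{goal} then holds uniformly on $\Omega_n$, and (i) follows. Note that $r_n(1-\theta_{n,j})\le\epsilon_n$.

\emph{Step 2: compactness.} Let $\alpha_n^{(m)}$ and $\beta_{n,j}^{(m)}$ be the approximations of Lemma \ref{approx}, with $c_m$ the larger of the constants for $q=1$ and $q=d$. For fixed $m$ they lie in compact sets, so they share a modulus of continuity $\omega_m$. Let $R=R_{n,m}$ be the sum of the $d+1$ error functions. Then
\[
\N(R)\le(d+1)Bc_m.
\]
By \eqref{env}, $\beta_{n,j}^{(m)}$ vanishes at $0$ and $1$. Taking $m=0$ gives $\N(\beta_{n,j})\le Bc_0$.

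Define $L_n^{(m)}$ by the same integral as $L_n$, using these approximations. If $\beta\in\mathcal C([0,1])$ vanishes at both endpoints, then $\dot C_j(\bu)\beta(u_j)$ is continuous on the cube. Hence $L_n^{(m)}$ belongs to the image of a fixed compact set under a bounded linear map into $\mathcal C([0,1]^d)$. By \eqref{mix} and \eqref{env},
\[
\|L_n-L_n^{(m)}\|_\infty\le2d(d+1)Bc_m.
\]
Since $c_m\to0$, the functions $L_n$ are continuous and lie in a totally bounded set depending only on $B$.

\emph{Step 3: evaluation at empirical quantiles.} Define $Q_{n,j}$ by \eqref{Q} from $H_{n,j}$ and $\theta_{n,j}$. Put $\bQ_n(\bv)=(Q_{n,j}(v_j))_j$ and $D_{n,j}(v)=r_n\{Q_{n,j}(v)-v\}$. We have $\int_0^1|H_{n,j}(u)-u|\,du\le Bc_0/r_n$. By monotonicity, $H_{n,j}$ converges uniformly to the identity on $[0,1]$. Then \eqref{inv} gives
\[
\Delta_n:=\max_j\sup_v|Q_{n,j}(v)-v|\to0.
\]
We claim that
\begin{equation}\label{claim}
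\sup_{\bw\in(0,1]^d}\int_0^1|\alpha_n(\bQ_n(x^{\bw}))-\alpha_n(x^{\bw})|\,dx\to0,\qquad \M(D_{n,j}+\beta_{n,j})\to0.
\end{equation}

Fix $\varepsilon>0$ and $m$, and let $\delta=\varepsilon/r_n$. Extend the approximations to real arguments by projecting each coordinate on $[0,1]$; the bound \eqref{env} remains valid. Distribution functions are monotone and $C$ is $1$-Lipschitz in each coordinate. So, for $0<s<\delta$,
\[
\alpha_n(\bu-s\mathbf 1)-d\varepsilon\le\alpha_n(\bu)\le\alpha_n(\bu+s\mathbf 1)+d\varepsilon.
\]
Apply \eqref{env} to the outer terms and average over $s$. This gives
\[
|\alpha_n(\bu)-\alpha_n^{(m)}(\bu)|\le d\varepsilon+\omega_m(\delta)+\sum_j\bar R(u_j).
\]
Using this at $\bQ_n(\bv)$, and \eqref{env} at $\bv$, we obtain
\begin{equation}\label{b1}
|\alpha_n(\bQ_n(\bv))-\alpha_n(\bv)|\le d\varepsilon+\omega_m(\delta)+\omega_m(\Delta_n)+\sum_j\{\bar R(Q_{n,j}(v_j))+R(v_j)\}.
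\end{equation}
Similarly, \eqref{inv} implies, for $0<s<\delta$,
\[
\beta_{n,j}(Q_{n,j}(v)-s)-\varepsilon-\epsilon_n\le-D_{n,j}(v)\le\beta_{n,j}(Q_{n,j}(v)+s)+\varepsilon.
\]
The same averaging yields
\begin{equation}\label{b2}
|D_{n,j}(v)+\beta_{n,j}(v)|\le\varepsilon+\epsilon_n+\omega_m(\delta)+\omega_m(\Delta_n)+\bar R(Q_{n,j}(v))+R(v).
\end{equation}
By \eqref{b1}, \eqref{b2}, \eqref{mix} and Lemma \ref{quantile}, both quantities in \eqref{claim} have limit superior at most
\[
d\varepsilon+d\{K(Bc_0,\varepsilon)+1\}(d+1)Bc_m.
\]
Letting $m\to\infty$ and then $\varepsilon\to0$ proves \eqref{claim}.

\emph{Step 4: expansion.} Let $\bw\in(0,1]^d$. The identity $z=1-\int_0^1\ind_{\{z<x\}}dx$ for $z\in[0,1]$, together with \eqref{inv}, gives
\begin{equation}\label{rep}
r_n(\Phi_n-\Phi)(\bw)=-\int_0^1\Big[\alpha_n(\bQ_n(x^{\bw}))+r_n\{C(\bQ_n(x^{\bw}))-C(x^{\bw})\}\Big]dx.
\end{equation}
For $\bv\in(0,1)^d$,
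\[
r_n\{C(\bQ_n(\bv))-C(\bv)\}=\sum_j\bar C_{n,j}(\bv)D_{n,j}(v_j),\qquad \bar C_{n,j}(\bv)=\int_0^1\dot C_j\big(\bv+t(\bQ_n(\bv)-\bv)\big)\,dt.
\]
Both $\bar C_{n,j}$ and $\dot C_j$ take values in $[0,1]$, so
\[
|\bar C_{n,j}(\bv)D_{n,j}(v_j)+\dot C_j(\bv)\beta_{n,j}(v_j)|\le|D_{n,j}+\beta_{n,j}|(v_j)+R(v_j)+|\bar C_{n,j}-\dot C_j|(\bv)\,|\beta_{n,j}^{(m)}(v_j)|.
\]
For fixed $m$, the last term tends to zero uniformly in $\bv$, by the argument of Segers (2012). Namely, fix $z\in(0,1/2)$. If $v_j\notin[z,1-z]$, the term is at most $\omega_m(z)$. Otherwise use $\Delta_n\to0$ and the uniform continuity of $\dot C_j$ on $\{z/2\le u_j\le1-z/2\}$.

Now \eqref{rep}, \eqref{claim} and \eqref{mix} give
\[
\limsup_n\sup_{\bw\in(0,1]^d}|r_n(\Phi_n-\Phi)(\bw)-L_n(\bw)|\le d(d+1)Bc_m.
\]
Let $m\to\infty$. By continuity in $\bw$, the supremum may be taken over $[0,1]^d$. This proves \eqref{goal}, and hence (i).

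For (ii), each $\sum_la_l\bg_{\bw_l}$ is a Lipschitz tuple. By \eqref{lin} and the Cram\'er--Wold device, all subsequential limits of the tight sequence $r_n(\hat\nu_n-\nu)$ have the same finite-dimensional laws, namely those stated.
\end{proof}

\begin{proof}[Proof of Corollaries \ref{stationary} and \ref{pickands}]
Take $r_n=\sqrt n$ for Corollary \ref{stationary}. Let $\bff^{(j)}$ be $\bff$ with all entries except $f_j$ set to zero. Then $\G_{n,j}(f_j)=(np_j/n_j)\,n^{-1/2}\sum_i\zeta_i(\bff^{(j)})$, and $n_j/n\to p_j$ by the ergodic theorem. Hence $\G_n(\bff)=n^{-1/2}\sum_i\zeta_i(\bff)+o_\PP(1)$, and Theorem \ref{main} applies.

For Corollary \ref{pickands}, note that $\nu(\bw)+c(\bw)=A(\bw)/\{1+A(\bw)\}\le1/2$. A Taylor expansion of $x/(1-x)$ gives $r_n(\hat A_n-A)=(1+A)^2r_n(\hat\nu_n-\nu)+o_\PP(1)$, uniformly in $\bw$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{sharp}]
Let $P_\Theta$ be the conditional law of $\bU_1$, with distribution function $F^\Theta$ and margins $F^\Theta_1,F^\Theta_2$. For $f\in L^4(P_0)$ we have $(P_\Theta-P_0)(f^2)\to0$. This follows from the Riemann--Lebesgue lemma in \textbf{M1}, and from $\|e_\Theta\|_\infty\to0$ in the other models. The same holds for $f$. Since the density is at most $2$, Lyapunov's theorem applies conditionally on $\Theta$. It shows that $\sqrt n(P_{n,0}-P_\Theta)(f)$ has the i.i.d.\ normal limit. For the claims on test functions, it therefore remains to study $\sqrt n(P_\Theta-P_0)(f)$.

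\emph{Parts (a) and (b).} Let $f\in H_2^{\gamma,\kappa}$. Then $(P_\Theta-P_0)(f)$ is a combination, with bounded coefficients, of the $K$th sine and cosine coefficients of
\[
a\int f\,du_2,\qquad a'\int f\,du_2,\qquad a\int f\vartheta(u_2)\,du_2 .
\]
These functions of $u_1$ are $\gamma$-H\"older on the circle, since $a$ has compact support. For any such function $\phi$, Parseval's identity for $\phi(\cdot+1/(4m))-\phi$ gives $\sum_{m<k\le2m}|\hat\phi(k)|^2\le cm^{-2\gamma}$. Therefore
\[
n\,\E\{(P_\Theta-P_0)(f)\}^2\le cnm^{-1-2\gamma}.
\]
For $\gamma>1/2$ this tends to zero with either choice of $m$. For $\gamma=1/2$ it is bounded in case (b).

Next, $\hat\nu_n(\bw_0)$ is the average of $g(\bu)=|u_1^2-u_2^2|/2$ over the scaled ranks. Put $\nu_\Theta=\int g(F_1^\Theta(u_1),F_2^\Theta(u_2))\,dP_\Theta(\bu)$. Since $g$ is Lipschitz, the Dvoretzky--Kiefer--Wolfowitz inequality, applied given $\Theta$, yields
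\begin{equation}\label{dkw}
\sqrt n\,\E|\hat\nu_n(\bw_0)-\nu_\Theta|\le c
\end{equation}
with an absolute constant. We have $F_1^\Theta(u)=u+\sigma\psi(u)$ and, integrating by parts twice, $F_2^\Theta(u)=u+O(K^{-2})$. Also
\[
1+e_\Theta(\bu)=(F_1^\Theta)'(u_1)+\sigma a(u_1)\sin(2\pi Ku_1)\vartheta(u_2).
\]
The function $g_1(u)=\int_0^1g(u,v)\vartheta(v)\,dv$ is a polynomial with $g_1'(u)=-2u^2(1-u)$. Change variables in the first term of the density and use Taylor's formula in the second:
\begin{align*}
\nu_\Theta-\nu(\bw_0)&=\sigma\int_0^1g_1(u+\sigma\psi(u))\,a(u)\sin(2\pi Ku)\,du+O(K^{-2})\\
&=\frac1{4\pi K}\int_0^1g_1'(u)a(u)^2\,du+O(K^{-2}).
\end{align*}
For large $n$ this is at most $-c/m$, with $c$ depending only on $a$. Together with \eqref{dkw}, this proves (a). In (b), $\sqrt n\{\nu_\Theta-\nu(\bw_0)\}\le-c/\varepsilon$. Neither the bound \eqref{dkw} nor the normal limit of $\G_n(\bg_{\bw_0})$ depends on $\varepsilon$. So \eqref{lin} fails for small $\varepsilon$.

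\emph{Parts (c) and (d).} Put $f_{[i]}=|E_i|^{-1}\int_{E_i}\int_0^1f(\bu)\vartheta(u_2)\,du_2\,du_1$. Then
\begin{equation}\label{hil}
\sqrt n(P_\Theta-P_0)(f)=\frac\sigma{\sqrt{\ln m}}\sum_{i\le3m,\ i\ne V}\frac{f_{[i]}}{i-V}.
\end{equation}
Hilbert's inequality states that the matrix $(\ind_{\{i\ne v\}}/(i-v))_{i,v}$ has operator norm at most $\pi$. Hence \eqref{hil} has second moment at most $3\pi^2\max_if_{[i]}^2/\ln m$. This tends to zero for bounded $f$. In \textbf{M3} it does so whenever $|f|\le c\rho^\kappa$, because $E_i\subset(0,1/2]$. The claims on test functions follow.

The margin $F_1^\Theta$ is uniform. The margin $F_2^\Theta$ is within $O(n^{-1/2})$ of uniform, since $|\sum_{i\ne V}1/(i-V)|\le1$. By the distribution-free bound of Kiefer (1961), the empirical distribution function of the $\bU_i$ is uniformly within $O_\PP(n^{-1/2})$ of $F^\Theta$. Thus $\max_{i,j}|\widetilde U_{i,j}-U_{i,j}|=O_\PP(n^{-1/2})$. Since $F^\Theta$ is $2$-Lipschitz in each coordinate, the empirical distribution function $\widetilde C_n$ of the scaled ranks also satisfies $\|\widetilde C_n-F^\Theta\|_\infty=O_\PP(n^{-1/2})$.

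In \textbf{M3}, at $\bu=((V-1)/(6m),1/2)$,
\[
\sqrt n|F^\Theta(\bu)-C(\bu)|=\frac1{4\sqrt{\ln m}}\sum_{i<V}\frac1{V-i}\ge\frac{\sqrt{\ln m}}4 .
\]
This proves (d).

For any distribution function $H$ on $(0,1)^2$,
\[
\int g_{\bw,0}\,dH=\int_0^1\Big[\frac{H(x^{w_1},1)+H(1,x^{w_2})}2-H(x^{\bw})\Big]dx.
\]
Hence $\sup_{\bw}|\hat\nu_n(\bw)-P_\Theta(g_{\bw,0})|=O_\PP(n^{-1/2})$. In \textbf{M2}, take $w_1=2^{-V}$ and $f=g_{\bw,0}=|u_1^{1/w_1}-u_2^{1/w_2}|/2$. On $E_i$ we have $u_1^{1/w_1}\le2^{i-V}$ if $i<V$, and $1-u_1^{1/w_1}\le2^{V+1-i}$ if $i>V$. Therefore
\[
f_{[i]}=-\tfrac12\operatorname{sign}(i-V)\int_0^1u^{1/w_2}\vartheta(u)\,du+O(2^{-|i-V|}).
\]
The integral tends to $1/6$. So \eqref{hil} has modulus at least $c\sqrt{\ln m}$ for large $n$, which proves (c).
\end{proof}

\begin{proof}[Proof of Proposition \ref{maxstable}]
Fix $\kappa>0$. We first show that, for measurable functions $\phi_i$ with $|\phi_i|\le\rho^\kappa$,
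\begin{equation}\label{var}
\Var(S)\le c\,ns_n,\qquad S=\sum_{i=1}^n\phi_i(\bU_i).
\end{equation}
The array $Z_{i,j}=-1/\ln U_{i,j}$, $i\le n$, $1\le j\le d$, is max-stable with unit Fr\'echet margins. It can be represented as the coordinatewise maximum of the atoms of a Poisson process on $[0,\infty)^{nd}\setminus\{0\}$ (Resnick, 1987, Chapter 5). The intensity $\Lambda$ satisfies
\[
\Lambda(z_{i,j}>x,\ z_{i',j}>x)=\chi_j(i-i')/x.
\]
Let $D_zS$ be the change in $S$ when an atom $z$ is added. The Poincar\'e inequality (Last and Penrose, 2017, Theorem 18.7) states that $\Var(S)\le\int\E(D_zS)^2\,\Lambda(dz)$.

Row $i$ changes only if $Z_{i,j}<z_{i,j}$ for some $j$. This has probability at most $d\exp(-1/|\mathbf z_i|)$. Since $y(e^{-1/x})\le\ln(1+x)$, the change in the $i$th summand is at most $c(1+|\mathbf Z_i|)^{1/8}(1+|\mathbf z_i|)^{1/8}$. Also $\E|\mathbf Z_i|^{1/2}<\infty$. The inequalities of Minkowski and H\"older give
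\[
\{\E(D_zS)^2\}^{1/2}\le c\sum_i(1+|\mathbf z_i|)^{1/8}e^{-1/(4|\mathbf z_i|)}\le c\sum_{i,j}\omega(z_{i,j}),\qquad\omega(x)=\min(x,x^{1/4}).
\]
Write $\omega(z)=\int_0^\infty\omega'(x)\ind_{\{z>x\}}dx$ and apply Minkowski's inequality again:
\[
\Big\|\sum_i\omega(z_{i,j})\Big\|_{L^2(\Lambda)}\le\Big\{\sum_{i,i'}\chi_j(i-i')\Big\}^{1/2}\int_0^\infty\frac{\omega'(x)}{\sqrt x}\,dx\le c\sqrt{ns_n}.
\]
This proves \eqref{var}.

For (i), condition on the indicators. Then $\G_{n,j}(f_j)$ is centred, and by \eqref{var} its variance is at most $c\,r_n^2ns_n/n_j^2\le c(n/n_0)^2$. Also $r_n\to\infty$ and $r_n\le\sqrt n$. So Assumption \ref{B} holds.

In (ii), $s_n$ is bounded and $n_0/n\to p_0$, so Assumption \ref{B} holds with $r_n=\sqrt n$. It remains to show that $\G_n(\bff)$ is asymptotically centred normal with variance $\Gamma(\bff,\bff)$ for Lipschitz $\bff$. Every subsequence has a further subsequence along which all the frequencies converge almost surely. By conditioning, we may thus take the indicators to be deterministic. Then $\G_n(\bff)=n^{-1/2}\sum_iY_i$, where
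\[
Y_i=\sum_{j=0}^d\frac n{n_j}I_{i,j}\{f_j(U_{i,j})-P_j(f_j)\}.
\]
The $Y_i$ are centred, uniformly bounded and uniformly Lipschitz functions of $\bU_i$.

We follow the blocking argument of Newman (1980). Max-stable vectors are associated (Resnick, 1987, Section 5.4), hence so are the $U_{i,j}$. Thus $v(h)=\sum_{j,k=1}^d\cov(U_{1,j},U_{1+h,k})$ is nonnegative. Applying \eqref{var} to $\sum_{i,j}U_{i,j}$ gives $\sum_hv(h)<\infty$. For associated square integrable variables $(\xi_a)$ and Lipschitz functions $\phi,\phi'$ of them,
\begin{equation}\label{assoc}
|\cov(\phi,\phi')|\le\sum_{a,b}\mathrm{Lip}_a(\phi)\,\mathrm{Lip}_b(\phi')\cov(\xi_a,\xi_b),
\end{equation}
where $\mathrm{Lip}_a$ is the Lipschitz constant in coordinate $a$ (Bulinski and Shashkin, 2007, Theorem 1.5.3). So $|\cov(Y_i,Y_{i'})|\le cv(i-i')$. Dominated convergence gives $\Var\G_n(\bff)\to\Gamma(\bff,\bff)$.

Split $\{1,\dots,n\}$ into consecutive blocks of length $m$, the last possibly shorter. The sum of $v(i-i')$ over pairs in different blocks is at most $n\epsilon_m$, where $\epsilon_m=\sum_h\min(1,|h|/m)v(h)\to0$. Making the blocks independent therefore changes $\Var\G_n(\bff)$ by at most $c\epsilon_m$. It changes the characteristic function at $t$ by at most $ct^2\epsilon_m$: detach one block at a time and apply \eqref{assoc} to real and imaginary parts. For fixed $m$, the independent block sums are bounded by $cm/\sqrt n$. The characteristic function of their total thus differs by $o(1)$ from that of a centred normal law with the same variance. Let $n\to\infty$, then $m\to\infty$, and apply Theorem \ref{main}(ii).
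\end{proof}

\subsection{Proofs of auxiliary results}\label{aux}

\begin{proof}[Proof of Lemma \ref{signs}]
Fix $\varepsilon>0$. The sets $\{f:\sup_n\PP(|G_n(f)|>M)\le\varepsilon\}$, $M\in\mathbb N$, cover $H$ and are closed by Fatou's lemma. By Baire's theorem, one of them contains a ball. Taking differences and rescaling, we find $M'$ such that $\PP(|G_n(f)|>M')\le2\varepsilon$ for all $n$ and all finite signed sums $f$ of the $\varphi_i$.

For independent uniform signs $\sigma_i$ and real $x_i$, we have $\E(\sum\sigma_ix_i)^4\le3(\sum x_i^2)^2$. The Paley--Zygmund inequality then shows that $(\sum\sigma_ix_i)^2\ge\frac14\sum x_i^2$ with probability at least $3/16$. Apply this given $G_n$, with $x_i=G_n(\varphi_i)$. By Fubini's theorem, for every finite set $S$,
\[
\frac3{16}\,\PP\Big(\sum_{i\in S}G_n(\varphi_i)^2>4M'^2\Big)\le\PP\Big(\Big|G_n\Big(\sum_{i\in S}\sigma_i\varphi_i\Big)\Big|>M'\Big)\le2\varepsilon.
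\]
Let $S$ increase to the whole index set.
\end{proof}

\begin{proof}[Proof of Lemma \ref{approx}]
\emph{Univariate construction.} Let $T(u)=y(u)/\{1+y(u)\}$ and $T(1)=1$. This is an increasing homeomorphism of $[0,1]$. With $t=T(u)$, we have $1+y=1/(1-t)$ and $dt/dy=(1-t)^2$.

For $k\ge0$ and $t\in[0,1)$, define $\psi_k(t,\cdot)$ at the multiples of $2^{-k}$ by
\[
\psi_k(t,s)=\min\{1,(2^k(s-t)-1)_+\}\quad(0\le s<1),\qquad\psi_k(t,1)=1,
\]
and interpolate linearly in $s$. Then $\psi_0(t,s)=s$. Also $\psi_k(t,s)=\ind_{\{t<s\}}$ if $|t-s|\ge3\cdot2^{-k}$ or $s\in\{0,1\}$, and $\psi_k(t,t)=0$ for large $k$. Hence $\psi_k(t,s)\to\ind_{\{t<s\}}$ everywhere.

For $k\ge1$, put $\delta_k=\psi_k-\psi_{k-1}$ and $\mathcal D_k=\{i2^{-k}:0<i<2^k\}$. By linear interpolation,
\begin{equation}\label{tent}
\delta_k(t,s)=\sum_{\tau\in\mathcal D_k}(1-2^k|s-\tau|)_+\,\delta_k(t,\tau).
\end{equation}
For $\tau\in\mathcal D_k$, the function $\delta_k(\cdot,\tau)$ is bounded by $1$ and $2^{k+1}$-Lipschitz. It vanishes unless $|t-\tau|<6\cdot2^{-k}$, and then $1-t\le7(1-\tau)$. As a function of $y$, it is therefore $98/h_k(\tau)$-Lipschitz, where
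\[
h_k(\tau)=\min\{1,\,2^{-k}(1-\tau)^{-2}\}.
\]
The interval $J_k(\tau)=\{u:|T(u)-\tau|<2^{-k}\}\subset(0,1)$ satisfies
\begin{equation}\label{time}
\M(\ind_{J_k(\tau)})\le3h_k(\tau).
\end{equation}
This is clear if $h_k(\tau)=1$. Otherwise $1-\tau\ge2\cdot2^{-k}$, and
\[
\M(\ind_{J_k(\tau)})\le\int_{J_k(\tau)}\frac{du}{1-u}=\frac{2\cdot2^{-k}}{(1-\tau)^2-4^{-k}}\le\frac83h_k(\tau).
\]

\emph{The family.} Let $\bk\in\mathbb N_0^q\setminus\{0\}$, $S=\{l:k_l\ge1\}$ and $\tau\in\prod_{l\in S}\mathcal D_{k_l}$. Put $\eta=\min(1-2\gamma,\kappa)>0$ and
\[
\xi_{\bk,\tau}(\bv)=\prod_{l\in S}\delta_{k_l}(T(v_l),\tau_l),\qquad h_{\bk,\tau}=\min_{l\in S}h_{k_l}(\tau_l),\qquad \varphi_{\bk,\tau}=2^{\eta|\bk|/4}h_{\bk,\tau}^{1/2}\,\xi_{\bk,\tau}.
\]
Write $h=h_{\bk,\tau}$ and $s=\min_{l\in S}(1-\tau_l)$. Since $h\le\min(1,2^{-|\bk|}s^{-2})$,
\[
h^{1/2}\le h^\gamma h^{\eta/2}\le2^{-\eta|\bk|/2}h^\gamma s^{-\kappa}.
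\]
On the support of $\xi_{\bk,\tau}$ we have $\rho\ge1/(7s)$. So $s^{-\kappa}\rho^{-\kappa}\xi_{\bk,\tau}$ is bounded by $c$ and is $c/h$-Lipschitz in the $y$-coordinates, with $c=c(q,\kappa)$. As $h^\gamma\min(1,x/h)\le x^\gamma$ for $x\ge0$, we obtain
\[
\|\varphi_{\bk,\tau}\|\le c\,2^{-\eta|\bk|/4}.
\]
For fixed $\bk$, at most $12^q$ of these functions are nonzero at any point. The norm involves only two points at a time, so every signed sum over $\tau$ obeys the same bound with a larger constant. Finally $\sum_{\bk}2^{-\eta|\bk|/4}<\infty$, so all finite signed sums are bounded in $H_q^{\gamma,\kappa}$.

\emph{The approximation.} Define
\[
a^{(m)}(\bu)=\int\prod_{l=1}^q\psi_m(T(v_l),T(u_l))\,G(d\bv).
\]
By dominated convergence, $a^{(m)}\to a$ at every point of $[0,1]^q$. Since $G$ has mass zero, $a^{(0)}=0$. By \eqref{tent}, $a^{(m)}=\sum_{0<|\bk|\le m}a_{\bk}$, where
\[
a_{\bk}(\bu)=\prod_{l\notin S}T(u_l)\ \sum_\tau G(\xi_{\bk,\tau})\prod_{l\in S}(1-2^{k_l}|T(u_l)-\tau_l|)_+ .
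\]
Thus $a^{(m)}$ is a combination of finitely many fixed continuous functions, with coefficients $|G(\xi_{\bk,\tau})|\le h_{\bk,\tau}^{-1/2}W(G)$. This proves the compactness claim.

For each $(\bk,\tau)$, choose $l\in S$ attaining the minimum in $h_{\bk,\tau}$, and put $J_{\bk,\tau}=J_{k_l}(\tau_l)$. In $a_{\bk}(\bu)$, the weights of the $G(\xi_{\bk,\tau})$ are nonnegative and sum to at most $1$. The weight of $\tau$ vanishes unless some coordinate of $\bu$ lies in $J_{\bk,\tau}$. Hence
\[
|a_{\bk}(\bu)|\le\sum_{j=1}^qV_{\bk}(u_j),\qquad V_{\bk}=\Big\{\sum_\tau G(\xi_{\bk,\tau})^2\ind_{J_{\bk,\tau}}\Big\}^{1/2}.
\]
By \eqref{time},
\[
\N(V_{\bk})^2\le3\sum_\tau h_{\bk,\tau}G(\xi_{\bk,\tau})^2\le3\cdot2^{-\eta|\bk|/2}W(G)^2.
\]
So \eqref{env} holds with $R_m=\sum_{|\bk|>m}V_{\bk}$ and $c_m=\sqrt3\sum_{|\bk|>m}2^{-\eta|\bk|/4}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{quantile}]
If $g$ vanishes outside $(0,1)$, then $\int_{1-x}^\infty g^2\le x\N(g)^2$ for every $x>0$. We use this for $R$ and $\beta$.

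Fix $t\in(0,1]$ and put $z=1-Q(1-t)$. By \eqref{inv}, $\beta(u)\ge r(1-t-u)$ for $1-z<u<1$. If $z>0$, averaging over this interval gives $b\ge r(z/2-t)$. In all cases $z\le2t+2b/r$, and so
\[
z+2\delta\le K_0\max(t,\delta),\qquad K_0=4+2b/\varepsilon.
\]

Suppose $t\le\delta$. For $v\ge1-t$ we have $Q(v)\ge1-z$, whence $\bar R(Q(v))\le\delta^{-1}\int_{1-K_0\delta}^1R\le K_0\N(R)$.

Suppose $t>\delta$. By \eqref{inv}, the inequality $|Q(v)-u|\le\delta$ forces
\[
H((u-\delta)-)-(1-\theta)\le v\le H(u+\delta).
\]
For almost every $u$, this interval has length at most $2\delta+\{1+|\beta(u-\delta)|+|\beta(u+\delta)|\}/r$. Fubini's theorem and the Cauchy--Schwarz inequality give
\begin{align*}
\int_{1-t}^1\bar R(Q(v))\,dv&\le\int_{1-z-\delta}^1R(u)\Big\{2+\frac{1+|\beta(u-\delta)|+|\beta(u+\delta)|}\varepsilon\Big\}du\\
&\le K_0t\,\N(R)\Big(2+\frac{1+2b}\varepsilon\Big).
\end{align*}
The lemma follows with $K(b,\varepsilon)=K_0\{2+(1+2b)/\varepsilon\}$.
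\end{proof}

\section*{References}
\small
Arcones, M.~A. (1994). Limit theorems for nonlinear functionals of a stationary Gaussian sequence of vectors. \emph{Ann. Probab.} 22.

Beare, B.~K. and Kaji, T. (2026). Convergence in distribution of the P-P process in $L^1[0,1]$. arXiv:2601.18390.

Berghaus, B., B\"ucher, A. and Volgushev, S. (2017). Weak convergence of the empirical copula process with respect to weighted metrics. \emph{Bernoulli} 23.

Boulin, A., Di Bernardino, E., Lalo\"e, T. and Toulemonde, G. (2022). Non-parametric estimator of a multivariate madogram for missing-data and extreme value framework. \emph{J. Multivariate Anal.} 192. arXiv:2112.13575.

B\"ucher, A. (2015). A note on weak convergence of the sequential multivariate empirical process under strong mixing. \emph{J. Theoret. Probab.} 28.

B\"ucher, A., Segers, J. and Volgushev, S. (2014). When uniform weak convergence fails: empirical processes for dependence functions and residuals via epi- and hypographs. \emph{Ann. Statist.} 42.

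B\"ucher, A. and Volgushev, S. (2013). Empirical and sequential empirical copula processes under serial dependence. \emph{J. Multivariate Anal.} 119.

Bulinski, A. and Shashkin, A. (2007). \emph{Limit Theorems for Associated Random Fields and Related Systems}. World Scientific.

Dehling, H., Durieu, O. and Voln\'y, D. (2009). New techniques for empirical processes of dependent data. \emph{Stochastic Process. Appl.} 119.

Dombry, C. and Eyi-Minko, F. (2012). Strong mixing properties of max-infinitely divisible random fields. \emph{Stochastic Process. Appl.} 122.

Durieu, O. and Tusche, M. (2014). An empirical process central limit theorem for multidimensional dependent data. \emph{J. Theoret. Probab.} 27.

Kaji, T. (2019). Asymptotic theory of $L$-statistics and integrable empirical processes. arXiv:1910.07572.

Kiefer, J. (1961). On large deviations of the empiric d.f.\ of vector chance variables and a law of the iterated logarithm. \emph{Pacific J. Math.} 11.

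Last, G. and Penrose, M. (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.

Makogin, V., Oesting, M., Rapp, A. and Spodarev, E. (2021). Long range dependence for stable random processes. \emph{J. Time Series Anal.} 42.

Marcon, G., Padoan, S.~A., Naveau, P., Muliere, P. and Segers, J. (2017). Multivariate nonparametric estimation of the Pickands dependence function using Bernstein polynomials. \emph{J. Statist. Plann. Inference} 183.

Mitoma, I. (1983). Tightness of probabilities on $C([0,1];\mathcal S')$ and $D([0,1];\mathcal S')$. \emph{Ann. Probab.} 11.

Naveau, P., Guillou, A., Cooley, D. and Diebolt, J. (2009). Modelling pairwise dependence of maxima in space. \emph{Biometrika} 96.

Newman, C.~M. (1980). Normal fluctuations and the FKG inequalities. \emph{Comm. Math. Phys.} 74.

Oesting, M. and Rapp, A. (2023). Long memory of max-stable time series as phase transition: asymptotic behaviour of tail dependence estimators. arXiv:2305.10168.

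Radulovi\'c, D., Wegkamp, M. and Zhao, Y. (2017). Weak convergence of empirical copula processes indexed by functions. \emph{Bernoulli} 23.

Resnick, S.~I. (1987). \emph{Extreme Values, Regular Variation, and Point Processes}. Springer.

Rio, E. (2000). \emph{Th\'eorie asymptotique des processus al\'eatoires faiblement d\'ependants}. Springer.

Segers, J. (2012). Asymptotics of empirical copula processes under non-restrictive smoothness assumptions. \emph{Bernoulli} 18.

Segers, J. (2015). Hybrid copula estimators. \emph{J. Statist. Plann. Inference} 160.

\end{document}
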